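\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\nn}{\mathbf n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The sharp dimension of 1-Wasserstein optimal plans over thin sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ng showed that optimal plans for the $1$-Wasserstein distance in $\R^n$ have support of Hausdorff dimension at most $n+1$. For $n\ge2$, we determine how far this bound can be lowered when one marginal has support of dimension at most $\alpha\in(0,n]$. The best bound is
\[
D_n(\alpha)=n+\max\Big\{0,\ \frac{\alpha-1}{n-1},\ \frac{\alpha+2-\sqrt{(\alpha-2)^2+4(n-1)}}{2}\Big\}.
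\]
It is attained even when both supports are $\HH^\alpha$-null and the optimal plan is unique. We also construct smooth compactly supported densities, whose positivity sets have boundaries of finite $\HH^{n-1}$ measure, for which every optimal plan has support of dimension at least $D_n(n-1)>n$. This answers a question of Ng in the negative.
\end{abstract}

\section{Introduction}

Monge's problem is to move one distribution of mass onto another while keeping the average distance travelled as small as possible. In Kantorovich's formulation, one is given probability measures $\mu,\nu$ on $\R^n$ with finite first moments, and one minimizes
\[
\int_{\R^n\times\R^n}|x-y|\,d\pi(x,y)
\]
over all \emph{plans} $\pi$, that is, probability measures with marginals $\mu$ and $\nu$. The minimum is the $1$-Wasserstein distance, and the minimizers are the \emph{optimal plans}. Background can be found in \cite{Maggi,Villani}.

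For $C^2$ costs with nonsingular mixed second derivative, optimal plans lie on $n$-rectifiable sets \cite{MPW}. The distance cost is degenerate along the direction of transport, and for this cost Ng \cite{Ng} proved that the support of an optimal plan is $(n+1)$-rectifiable. Ng also gave a plan whose support has dimension $n+1$, and asked whether smooth compactly supported densities always admit some optimal plan whose support has dimension at most $n$ \cite[Question 1]{Ng}.

In this note we find exactly how much the bound $n+1$ improves over a thin set. Let $n\ge2$ and suppose that $\supp\mu$ has Hausdorff dimension at most $\alpha$. Spreading a Dirac mass over a ball gives a plan of dimension $n$, and transport along parallel lines gives plans of dimension $\alpha+1$. One might therefore expect the bound $\max\{n,\alpha+1\}$. The correct bound is
\begin{equation}\label{formula}
D_n(\alpha):=n+\theta_n(\alpha),\qquad
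\theta_n(\alpha):=\max\Big\{0,\ \frac{\alpha-1}{n-1},\ \frac{\alpha+2-\sqrt{(\alpha-2)^2+4(n-1)}}{2}\Big\}.
\end{equation}
We have $D_n(\alpha)=n$ for $\alpha\le\min\{1,\frac{n-1}2\}$, and
\[
\max\{n,\alpha+1\}<D_n(\alpha)<n+1\qquad\text{for }\min\{1,\tfrac{n-1}2\}<\alpha<n.
\]
When $n\ge4$, each of the three entries in \eqref{formula} is the largest on some interval.

Theorem \ref{support} gives the upper bound. Our main result, Theorem \ref{sharp}, shows that for every $\alpha\in(0,n]$ it is attained by a unique optimal plan between two measures with $\HH^\alpha$-null supports. For example, two planar measures supported on compact sets of length zero can have a unique optimal plan of dimension
\[
D_2(1)=\frac{7-\sqrt5}{2}=2.38\ldots
\]

Theorem \ref{smooth} shows that the same lower bound can be forced on every optimal plan between smooth densities, with the boundaries of their positivity sets playing the role of the thin sets. In particular, Ng's question has a negative answer even if these boundaries have finite $\HH^{n-1}$ measure. The positivity sets in this example have infinitely many components.

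The extra dimension comes from focusing. Transport rays cannot cross, but they can almost meet near their endpoints, so a large family of rays can issue from a small set. The two nonzero entries in \eqref{formula} correspond to focusing on a line and focusing on a point. The upper bound says that no other arrangement does better.

The closest earlier work is \cite{Ng}. As there, we study the stretch set of a Kantorovich potential and use the Lipschitz dependence of ray directions, which is a standard tool in Monge's problem \cite{CFM}. De Pascale and Pratelli \cite{DP} related the dimensions of the marginals to that of a different object, the transport density on $\R^n$. In the positive direction, Fragal\`a, Gelli and Pratelli \cite{FGP} found a continuous optimal map in the plane for continuous positive densities on disjoint compact convex sets. Our construction makes the two marginals thin at alternating scales, an idea taken from the classical example of two sets of dimension zero whose product has positive dimension \cite[Chapter 7]{Falconer}.

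Section 2 collects notation and standard facts. Section 3 states the theorems and proves the upper bound. Section 4 contains the constructions, and Section 5 lists two open questions.

\section{Preliminaries}

Throughout, $n\ge2$, $m:=n-1$, and $\dim$ is Hausdorff dimension. We write $\HH^\alpha_\infty$ for Hausdorff content, $\nn:=(0,\dots,0,1)$, and $w=(\bar w,w_n)\in\R^m\times\R$. The symbol $B_r$ stands for an arbitrary ball of radius $r$. Set
\[
\beta(\theta):=\min\Big\{1+m\theta,\ \theta+\frac m{2-\theta}\Big\}.
\]
Both expressions increase on $(-\infty,2)$, and their inverse functions are the last two entries in \eqref{formula}. Hence, for $0<\theta\le1$ and $0\le\alpha\le n$,
\begin{equation}\label{inverse}
\theta>\theta_n(\alpha)\ \Rightarrow\ \beta(\theta)>\alpha,\qquad\qquad
\theta<\theta_n(\alpha)\ \Rightarrow\ \beta(\theta)<\alpha.
\end{equation}

\begin{definition}
Let $u:\R^n\to\R$ be $1$-Lipschitz. Its \textbf{slack} is
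\[
S_u(x,y):=|x-y|-\big(u(y)-u(x)\big)\ge0.
\]
We put $\Gamma^+(u):=\{S_u=0\}$. Following \cite{Ng}, we call $\Gamma(u):=\Gamma^+(u)\cup\Gamma^+(-u)$ the \textbf{stretch set}.
\end{definition}

If $(x,y)\in\Gamma^+(u)$, then $u$ increases with unit speed along the segment $[x,y]$. We use the following standard facts.

\begin{itemize}
\item[(F1)] \emph{Duality} \cite{Maggi,Villani}. Optimal plans exist. A plan is optimal if and only if its support lies in $\Gamma^+(u)$ for some $1$-Lipschitz $u$. The same $u$ then serves for all optimal plans with the same marginals.

\item[(F2)] \emph{Stability} \cite[Theorem 5.20]{Villani}. A weak limit of optimal plans supported in a fixed compact set is optimal.

\item[(F3)] \emph{Frostman's lemma and energy} \cite[Chapter 8]{Mattila}. A Borel set of dimension greater than $d$ contains the compact support of a probability measure $\lambda$ with $\lambda(B_r)\le Cr^d$. Conversely, a finite measure $\lambda$ gives no mass to Borel sets of dimension less than $d$ if it satisfies this bound for small $r$, or if
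\[
I_d(\lambda):=\iint|p-q|^{-d}\,d\lambda(p)\,d\lambda(q)<\infty.
\]

\item[(F4)] \emph{Gluing.} Consider a bounded family of pairs $(x_i,y_i)$ and real levels $s_i,t_i$ such that $t_j-s_i\le|x_i-y_j|$ for all $i,j$, with equality when $i=j$. Then some $1$-Lipschitz $u$ has $u(x_i)=s_i$ and $u(y_i)=t_i$ for all $i$. Indeed, McShane's function $u(w)=\inf_i(s_i+|w-x_i|)$ satisfies $u(x_i)\le s_i$ and $u(y_i)\ge t_i$, which forces equality.
\end{itemize}

We mostly work in the open set
\[
U:=B(-2\nn,10^{-3})\times B(2\nn,10^{-3}).
\]

\begin{definition}
Let $u$ be $1$-Lipschitz with $u(0)=0$. The \textbf{ray coordinates} of $p=(x,y)\in\Gamma^+(u)\cap U$ are
\[
e:=\frac{y-x}{|y-x|},\qquad s:=u(x),\qquad t:=u(y),\qquad z:=x-se.
\]
Its \textbf{ray} is $X_p(\sigma):=z+\sigma e$. The coordinates of a second pair $p'$ are marked with primes.
\end{definition}

Thus $x=X_p(s)$, $y=X_p(t)$, and $u(X_p(\sigma))=\sigma$ for $s\le\sigma\le t$. We have $|e-\nn|\le10^{-3}$. Since the midpoint of $[x,y]$ is within $10^{-3}$ of the origin, each of $|z|$, $|s+2|$ and $|t-2|$ is at most $2\cdot10^{-3}$.

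\section{Main Theorems}

\begin{theorem}[Support theorem over thin sets]\label{support}
Let $\pi$ be an optimal plan between probability measures $\mu,\nu$ on $\R^n$ with finite first moments. If $A\subseteq\R^n$ and $\dim A\le\alpha\le n$, then
\[
\dim\big(\supp\pi\cap(A\times\R^n)\big)\le D_n(\alpha),
\]
and the same holds with $\R^n\times A$. In particular, $\dim\supp\pi\le D_n(\alpha)$ if either $\supp\mu$ or $\supp\nu$ has dimension at most $\alpha$.
\end{theorem}

\begin{theorem}[Sharpness]\label{sharp}
For every $\alpha\in(0,n]$ there are probability measures $\mu,\nu$ on $\R^n$ with disjoint compact supports such that
\begin{enumerate}
\item[(i)] $\HH^\alpha(\supp\mu)=\HH^\alpha(\supp\nu)=0$;
\item[(ii)] there is exactly one optimal plan $\pi$ between $\mu$ and $\nu$;
\item[(iii)] $\pi$ gives no mass to Borel sets of dimension less than $D_n(\alpha)$, and $\dim\supp\pi=D_n(\alpha)$.
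\end{enumerate}
\end{theorem}

\begin{theorem}[Smooth densities]\label{smooth}
For every $\alpha\in[n-1,n]$ there are probability densities $f,g\in C_c^\infty(\R^n)$ with disjoint supports such that the sets $\Omega=\{f>0\}$ and $\Omega'=\{g>0\}$ satisfy $\HH^\alpha(\partial\Omega\cup\partial\Omega')<\infty$, and every optimal plan $\gamma$ between $f\,dx$ and $g\,dx$ satisfies
\[
\dim\supp\gamma\ \ge\ \dim\big(\supp\gamma\cap(\partial\Omega\times\partial\Omega')\big)=D_n(\alpha)>n.
\]
The same holds for every optimal plan between the uniform distributions on $\Omega$ and $\Omega'$.
\end{theorem}

Theorems \ref{sharp} and \ref{smooth} are proved in Section 4. By (F1) and the symmetry of $\Gamma(u)$, Theorem \ref{support} follows from the next statement.

\begin{theorem}[The stretch set over a thin set]\label{stretch}
Let $u:\R^n\to\R$ be $1$-Lipschitz, and let $A\subseteq\R^n$ satisfy $\dim A\le\alpha\le n$. Then
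\[
\dim\big(\Gamma(u)\cap(A\times\R^n)\big)\le D_n(\alpha).
\]
\end{theorem}

The proof uses three lemmas, which are stated where they are needed and proved afterwards.

\begin{proof}[Proof of Theorem \ref{stretch}]
We may enlarge $A$ to a Borel set of the same dimension. The diagonal has dimension $n$, and we may replace $u$ by $-u$, so it suffices to consider pairs in $\Gamma^+(u)$ with $x\ne y$. Each such pair has the form $(x,x+\tau(y_0-x))$, where $\tau\in\R$, $(x,y_0)\in\Gamma^+(u)$, and $|x-y_0|=1/k$ for some integer $k\geq 1$. The parameter $\tau$ adds at most one to the dimension.

The pairs of length $1/k$ are covered by countably many images of $U$ under similarities of $\R^n$ with ratio $1/(4k)$. After rescaling $u$ and adding a constant, it is therefore enough to assume $u(0)=0$ and to show that
\[
E:=\{(x,y)\in\Gamma^+(u)\cap U:\ x\in A,\ |x-y|=4\}
\]
has dimension at most $m+\theta_n(\alpha)$.

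The first lemma contains the geometry. Part (c) says that a ray which extends well below a given level repels the other rays at that level.

\begin{lemma}\label{tworays}
Let $u$ be $1$-Lipschitz with $u(0)=0$. Let $p,p'\in\Gamma^+(u)\cap U$ and $\max\{s,s'\}\le\sigma\le0$, and put $P:=X_{p'}(\sigma)-X_p(\sigma)$. Then
\begin{enumerate}
\item[(a)] $|e-e'|\le|z-z'|$, and hence $|P|\le4|z-z'|$;
\item[(b)] $|P_n|\le|P|/100$;
\item[(c)] $\ip{P}{z'-z}\ge\frac15(\sigma-s')|z'-z|^2$.
\end{enumerate}
In particular, $p\mapsto(\bar z,s,t)\in\R^{n+1}$ is bi-Lipschitz on $\Gamma^+(u)\cap U$, with absolute constants.
\end{lemma}

On $E$ we have $t=s+4$, so $(\bar z,s)\in\R^n$ are bi-Lipschitz coordinates and $\dim E\le m+1$. Suppose that $\dim E>m+\theta_n(\alpha)$, and choose
\[
\theta_n(\alpha)<\theta<\theta_1<\dim E-m.
\]
By (F3) there is a probability measure $\lambda$ with compact support in $E$ and $\lambda(B_r)\le Cr^{m+\theta_1}$. Suppose that on a Borel set $F\subseteq E$ the coordinate $z$ has diameter at most $r$, and $s$ lies in an interval of length $h$. Covering by cubes of side $\min\{r,h\}$ gives
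\begin{equation}\label{box}
\lambda(F)\le Cr^m\,h\,\min\{r,h\}^{\theta_1-1}.
\end{equation}
So the starting level $s$ cannot be nearly constant on a thin bundle of rays, and most rays have a considerably longer neighbour.

\begin{lemma}\label{longer}
There are a Borel set $G\subseteq E$ with $\lambda(G)>0$ and a number $r_0>0$ such that, for every $p\in G$ and $0<r\le r_0$, some $p'\in E$ satisfies
\[
|z'-z|\le r,\qquad s'\le s-\tfrac12r^{1-\theta}.
\]
\end{lemma}

The repulsion from these longer neighbours limits the mass of rays that can start in a small ball.

\begin{lemma}\label{ball}
There is a constant $C$ such that, for every ball $B\subset\R^n$ of sufficiently small radius $\rho$,
\[
\lambda\{(x,y)\in G:\ x\in B\}\le C\rho^{\beta(\theta)}.
\]
\end{lemma}

The first marginal of $\lambda|_G$ is nonzero and concentrated on $A$. Lemma \ref{ball}, (F3) and \eqref{inverse} give $\dim A\ge\beta(\theta)>\alpha$, a contradiction.
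\end{proof}

\begin{proof}[Proof of Lemma \ref{tworays}]
Suppose that $(a,b),(a',b')\in\Gamma^+(u)$ and $u(b)=u(b')$. Then $|a-b'|\ge|a-b|$ and $|a'-b|\ge|a'-b'|$. Squaring and adding gives
\begin{equation}\label{monotone}
\ip{a'-a}{b'-b}\ge0.
\end{equation}
Applied to the points of the two rays at levels $-1$ and $1$, this reads $|z'-z|^2-|e'-e|^2\ge0$, which proves (a).

For (b), comparing the levels $\sigma$ and $\sigma+1$ gives $|e-P|\ge1$ and $|e'+P|\ge1$. Hence $\ip Pe\le|P|^2/2$ and $\ip P{e'}\ge-|P|^2/2$. Both $e$ and $e'$ are within $10^{-3}$ of $\nn$, and $|P|\le9\cdot10^{-3}$, so (b) follows.

For (c), put $\kappa:=(\sigma-s')/|s'|\in[0,1]$ and $a:=X_p(\sigma)$. Then
\[
P=(1-\kappa)(x'-a)+\kappa(z'-a).
\]
By \eqref{monotone} for the pairs $(a,z)$ and $(x',z')$, we have $\ip{x'-a}{z'-z}\ge0$. Also $|z'-a|\ge|\sigma|=|z-a|$, so
\[
2\ip{z'-a}{z'-z}=|z'-a|^2-|z-a|^2+|z'-z|^2\ge|z'-z|^2.
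\]
Since $2|s'|\le5$, this proves (c).

Finally, (b) with $\sigma=0$ gives $|z-z'|\le2|\bar z-\bar z'|$. By (a), the pair $p=(z+se,z+te)$ is then a Lipschitz function of $(\bar z,s,t)$. The converse is clear from the definition of the coordinates.
\end{proof}

\begin{proof}[Proof of Lemma \ref{longer}]
For $r=2^{-k}$, cover $\supp\lambda$ by at most $Cr^{-m}$ nonempty compact subsets, on each of which $z$ has diameter at most $r$. In each subset, mark the pairs whose level $s$ is within $r^{1-\theta}$ of the minimum of $s$ on that subset. By \eqref{box}, the marked pairs have total mass at most $Cr^{\theta_1-\theta}$.

This bound is summable in $k$. So for large $k_0$, the set $G$ of pairs in $\supp\lambda$ that are unmarked for all $k\ge k_0$ has positive measure. Given $p\in G$ and $r\le r_0:=2^{-k_0}$, choose $k$ with $r/2<2^{-k}\le r$, and let $p'$ minimize $s$ on a subset of generation $k$ containing $p$.
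\end{proof}

\begin{proof}[Proof of Lemma \ref{ball}]
We may assume that $G_B:=\{(x,y)\in G:x\in B\}$ is nonempty. Let $Z$ be the set of its $z$-coordinates, let $\ell$ be the diameter of $Z$, and let $\sigma:=\sup_{G_B}s$. On $G_B$ we have $\sigma-2\rho\le s\le\sigma$. Thus the points $X_p(\sigma)$, $p\in G_B$, are within $6\rho$ of one another.

Put $M:=4000$. If $\ell^{2-\theta}\le6M\rho$, then \eqref{box} gives $\lambda(G_B)\le C\rho^{\theta+m/(2-\theta)}$, and we are done. Otherwise define $r$ by
\[
r^{1-\theta}\ell=M\rho.
\]
Then $r\le\ell/6$ and $r^{2-\theta}\le M\rho$. In particular $r\le r_0$ when $\rho$ is small. We will show that $Z$ lies within distance $Cr$ of a bounded number of $(m-1)$-dimensional Lipschitz graphs.

Fix $p\in G_B$, take $p'$ from Lemma \ref{longer}, and put $P:=X_{p'}(\sigma)-X_p(\sigma)$. Apply Lemma \ref{tworays}(c) to an arbitrary pair of $G_B$ and to $p'$. This gives
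\begin{equation}\label{repel}
\ip P{z'-\zeta}\ge\tfrac1{10}r^{1-\theta}|z'-\zeta|^2-6\rho|z'-\zeta|\qquad\text{for all }\zeta\in Z.
\end{equation}
Some $\zeta\in Z$ has $|z-\zeta|\ge\ell/3$, and hence $|z'-\zeta|\ge\ell/6$. For this $\zeta$, \eqref{repel} yields
\[
|P|\ge(M/60-6)\rho\ge60\rho.
\]
Since $|P|\le4r$, we obtain $r\ge15\rho$. Now put $\omega:=P/|P|$ and drop the first term on the right of \eqref{repel}. We get
\begin{equation}\label{cone}
\ip\omega{\zeta-z}\le\tfrac1{10}|\zeta-z'|+r\le\tfrac1{10}|\zeta-z|+2r\qquad\text{for all }\zeta\in Z.
\end{equation}

We finish with the usual cone criterion for Lipschitz graphs (compare \cite[Chapter 15]{Mattila}). By Lemma \ref{tworays}(b), $|\omega_n|\le1/100$. So $\omega$ is within $1/10$ of a member $\omega_0$ of a fixed finite set of unit vectors orthogonal to $\nn$. Divide $Z$ into classes according to $\omega_0$. For $z_1,z_2$ in one class, \eqref{cone} at both points and Lemma \ref{tworays}(b) give
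\[
|\ip{\omega_0}{z_1-z_2}|\le\tfrac15|z_1-z_2|+2r,\qquad|\ip\nn{z_1-z_2}|\le\tfrac1{100}|z_1-z_2|.
\]
If $\Pi$ is the orthogonal projection onto the $(m-1)$-dimensional space $\{\omega_0,\nn\}^\perp$, it follows that
\[
|z_1-z_2|\le2|\Pi(z_1-z_2)|+4r.
\]
Hence $Z$ is covered by $C(\ell/r)^{m-1}$ balls of radius $Cr$. By \eqref{box},
\[
\lambda(G_B)\le C\rho^\theta\,\ell^{m-1}r\le C\rho^\theta\,(\rho r^{\theta-1})^{m-1}r.
\]
The last expression is monotone in $r$, and $\rho\le r\le(M\rho)^{1/(2-\theta)}$. At the two ends of this range it is a constant multiple of $\rho^{1+m\theta}$ and of $\rho^{\theta+m/(2-\theta)}$, respectively. Both are at most $\rho^{\beta(\theta)}$.
\end{proof}

\section{Sharpness of Theorem \ref{support}}

Fix $\alpha\in(0,n]$. We start from a plan of dimension $n+1$ and repeatedly replace it by a union of narrow focused beams. We write $W$ for the $1$-Wasserstein distance between probability measures on the compact set $\overline U\subset\R^{2n}$. It metrizes weak convergence.

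\begin{definition}
A probability measure $\pi$ with compact support in $U$ is \textbf{admissible} if
\begin{enumerate}
\item[(i)] $\pi(B_r)\le Cr^{n+1}$ for some $C$ and all balls;
\item[(ii)] there are a $1$-Lipschitz $u$ and $\varepsilon\in(0,\frac12]$ such that $(x-\varepsilon e,y+\varepsilon e)\in\Gamma^+(u)$ for all $(x,y)\in\supp\pi$, where $e=(y-x)/|y-x|$.
\end{enumerate}
\end{definition}

Admissible measures are optimal plans. A small copy of the example in \cite[Section 4]{Ng} is admissible: take $u(x)=x_n$ and the uniform measure $\pi_0$ on
\[
\big\{((w,s),(w,t)):\ w\in\R^m,\ \ |w|,|s+2|,|t-2|\le10^{-4}\big\}.
\]

\begin{lemma}[Refinement]\label{refine}
Let $\pi$ be admissible, let $V\subseteq U$ be an open set containing $\supp\pi$, and let $0<d<D_n(\alpha)$ and $\eta>0$. There is an admissible $\tilde\pi$ supported in $V$ such that
\begin{enumerate}
\item[(a)] $W(\pi,\tilde\pi)<\eta$;
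\item[(b)] $I_{d'}(\tilde\pi)\le I_{d'}(\pi)+\eta$ for all $0<d'\le d$;
\item[(c)] the support of the first marginal of $\tilde\pi$ has $\HH^\alpha_\infty$-content less than $\eta$;
\item[(d)] every optimal plan $\gamma$ with the same marginals as $\tilde\pi$ satisfies $W(\gamma,\tilde\pi)<\eta$.
\end{enumerate}
The statement also holds with the second marginal in (c).
\end{lemma}

\begin{proof}[Proof of Theorem \ref{sharp} assuming Lemma \ref{refine}]
Let $0<d_k\uparrow D_n(\alpha)$, with $d_k<D_n(\alpha)$. Start with $\pi_0$, $V_0:=U$ and $\eta_0:=1$. At step $k$, apply Lemma \ref{refine} to $\pi_{k-1}$, $V_{k-1}$, $d_k$ and $\eta=\min\{2^{-k},\eta_{k-1}/2\}$, and call the result $\pi_k$. Use the first marginal when $k$ is odd and the second when $k$ is even.

By (c), there is an open $V_k\supseteq\supp\pi_k$ with $\overline{V_k}\subseteq V_{k-1}$ such that the corresponding projection of $\overline{V_k}$ has content less than $2^{-k}$. By (d), (F2) and compactness, there is $0<\eta_k\le\eta_{k-1}/2$ with the following property: if $W(\gamma,\pi_k)\le\eta_k$, then every optimal plan with the marginals of $\gamma$ is within $2^{-k}$ of $\pi_k$.

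The closed balls $\{W(\cdot,\pi_k)\le\eta_k\}$ are nested. So $\pi_k$ converges to a measure $\pi$ that lies in all of them and is supported in $\bigcap_k\overline{V_k}\subset U$. Let $\mu,\nu$ be its marginals. Their supports have zero $\HH^\alpha_\infty$-content, which gives (i). Any optimal plan between $\mu$ and $\nu$ is within $2^{-k}$ of $\pi_k$ for every $k$, and so equals $\pi$. This gives (ii).

For $0<d<D_n(\alpha)$, choose $j$ with $d\le d_j$. By lower semicontinuity, (b) and the admissibility of $\pi_j$,
\[
I_d(\pi)\le\liminf_kI_d(\pi_k)\le I_d(\pi_j)+1<\infty.
\]
Now (iii) follows from (F3) and Theorem \ref{support}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth} assuming Lemma \ref{refine}]
Take $\mu,\nu,\pi$ as just constructed, let $u$ be given by (F1), and write $S=S_u$. Since $\alpha\ge n-1$, we have $D_n(\alpha)>n$. Thus $\pi$ gives no mass to Borel sets of dimension at most $n$.

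Let $(x_0,y_0)\in\supp\pi$, and let $a,b$ be interior points of $[x_0,y_0]$. We claim that
\begin{equation}\label{null}
\pi\{(x,y):\ S(a,y)=0\ \text{ or }\ S(x,b)=0\}=0.
\end{equation}
Let $\Lambda$ be the line through $x_0$ and $y_0$. If $S(a,y)=0$, then $|x_0-y|\ge|x_0-a|+|a-y|$. So these points $y$ form a closed interval of $\Lambda$ that starts at $a$. Unless $y$ is the far endpoint of this interval, the same argument shows that $S(x,y)=0$ forces $x\in\Lambda$. The pairs of $\supp\pi$ with $S(a,y)=0$ therefore lie in the union of $\Lambda\times\Lambda$ and at most one set $\R^n\times\{y^*\}$. This union has dimension at most $n$. The condition $S(x,b)=0$ is handled symmetrically, and \eqref{null} follows.

We now clear room around countably many rays, losing less than half of the mass. Let $(O_j)$ list a countable base of open sets of $\R^{2n}$, each infinitely often. Put $F_0:=\supp\pi$ and $c_0:=1/2$. At step $j\ge1$, choose $(x_j,y_j)\in F_{j-1}$, in $O_j$ if possible. Let $e_j$ be its direction. Choose interior points $a_j,b_j$ of $[x_j,y_j]$ within $c_{j-1}/10$ of $x_j,y_j$, respectively. By \eqref{null}, there is $0<c_j\le c_{j-1}/2$ such that
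\[
F_j:=\{(x,y)\in F_{j-1}:\ S(a_j,y)\ge c_j,\ S(x,b_j)\ge c_j\}
\]
satisfies $\pi(F_{j-1}\setminus F_j)<2^{-j-1}$. Then $F:=\bigcap_jF_j$ has $\pi(F)\ge1/2$, so $\dim F=D_n(\alpha)$. Every point of $F$ is the limit of a subsequence of $(a_j,b_j)$.

Put $r_j:=c_j/10$, and consider the open balls $\Omega_j:=B(a_j,r_j)$ and $\Omega_j':=B(b_j,r_j)$. For $|h|<r_j$, give the pair $(a_j+h,b_j+h)$ the levels
\[
u(a_j)+\ip{e_j}h\qquad\text{and}\qquad u(b_j)+\ip{e_j}h.
\]
The inequalities of (F4) hold between pairs with the same index $j$, because these levels are the values of a $1$-Lipschitz affine function. If $k>j$, then $(x_k,y_k)\in F_j$. As $S$ is $2$-Lipschitz in each variable,
\[
\min\{S(a_j,b_k),S(a_k,b_j)\}\ge\tfrac45c_j>2r_j+2r_k.
\]
So the inequalities of (F4) hold strictly between different indices. We obtain a $1$-Lipschitz $\tilde u$ whose slack vanishes on all the pairs $(a_j+h,b_j+h)$ and is positive on $\Omega_j\times\Omega_k'$ for $j\ne k$. In particular the balls $\Omega_j$ are pairwise disjoint, and so are the $\Omega_j'$.

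Choose smooth $f_j\ge0$ with $\{f_j>0\}=\Omega_j$ and $\|f_j\|_{C^j}\le2^{-j}$, and let $g_j$ be the translate of $f_j$ by $b_j-a_j$. Let $f,g$ be the normalizations of $\sum f_j$ and $\sum g_j$. They are smooth, with disjoint compact supports, and $\Omega=\bigcup\Omega_j$, $\Omega'=\bigcup\Omega_j'$. Since
\[
\partial\Omega\subseteq\supp\mu\cup\bigcup_j\partial\Omega_j\qquad\text{and}\qquad\sum_jr_j^{n-1}<\infty,
\]
we have $\HH^\alpha(\partial\Omega)<\infty$, and likewise for $\Omega'$.

The plan that translates each $\Omega_j$ to $\Omega_j'$ is supported in $\Gamma^+(\tilde u)$. By (F1), every optimal plan $\gamma$ is then concentrated on $\bigcup_j\Omega_j\times\Omega_j'$, and it must charge each of these products. Hence $F\subseteq\supp\gamma\subseteq\overline\Omega\times\overline{\Omega'}$. If $(x,y)\in F$, then $S(x,b_j)\ge c_j>2r_j$, so $x\notin\Omega_j$ for every $j$. Similarly $y\notin\Omega'$. Therefore
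\[
F\subseteq\supp\gamma\cap(\partial\Omega\times\partial\Omega').
\]
This gives the lower bound, and Theorem \ref{support} gives the equality. The argument is unchanged if $f_j$ is the indicator function of $\Omega_j$.
\end{proof}

It remains to prove Lemma \ref{refine}. We first describe the pieces from which $\tilde\pi$ is assembled.

\begin{definition}
Let $L,\delta\in(0,1)$. A \textbf{beam} of depth $L$ and width $\delta$ consists of a $1$-Lipschitz $v:\R^n\to\R$ and a compactly supported probability measure $\lambda$ on $\R^n\times\mathbb S^{n-1}$ with the following properties. The ratio $\lambda(B_r)/r^n$ is bounded, and there is $\varepsilon'>0$ such that all $(\xi,\omega)\in\supp\lambda$ satisfy
\begin{gather}
v(\xi+\tau\omega)=v(\xi)+\tau\qquad\text{for all }\tau\ge-\varepsilon',\label{beam1}\\
|\omega-\nn|\le\delta,\qquad|\bar\xi|\le\delta,\qquad|v(\xi)-\xi_n|\le\delta^2,\qquad|v(\xi)|\le L.\label{beam2}
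\end{gather}
The \textbf{source} $\Xi$ of the beam is the projection of $\supp\lambda$ to $\R^n$.
\end{definition}

\begin{lemma}[Focused beams]\label{beams}
Suppose that $\theta=0$, or that $0<\theta<1$ and $\beta(\theta)<\alpha$. Fix $L\in(0,1)$. For all small $\delta$ there is a beam of depth $L$ and width $\delta$ such that
\begin{equation}\label{beamfrostman}
\lambda(B_r)\le C\delta^{-m}r^{m+\theta}\qquad\text{for all }r>0,
\end{equation}
with $C$ independent of $\delta$, and such that $\delta^{-m}\HH^\alpha_\infty(\Xi)\to0$ as $\delta\to0$.
\end{lemma}

The next lemma shows that beams placed along well separated rays do not interfere.

\begin{lemma}[Separation]\label{separate}
Let $\pi$ be admissible, with data $u,\varepsilon$ and $u(0)=0$. There is $K=K(\varepsilon)\ge40$ with the following property. Let $\delta>0$, and let $p,p'\in\supp\pi$ satisfy $|z-z'|\ge K\delta$. Suppose that
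\[
|\sigma-s|,\,|\sigma'-t'|\le\varepsilon/2,\qquad|h|,\,|h'|\le10\delta,\qquad|\ip he|,\,|\ip{h'}{e'}|\le10\delta^2.
\]
Then
\[
\big|(X_{p'}(\sigma')+h')-(X_p(\sigma)+h)\big|>\sigma'-\sigma.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{refine}]
The map $(x,y)\mapsto(-y,-x)$ preserves admissibility, with $u$ replaced by $w\mapsto-u(-w)$. So it suffices to treat the first marginal.

If $\theta_n(\alpha)=0$, put $\theta=0$. Otherwise choose $0<\theta<\theta_n(\alpha)$ with $d<n+\theta$. In both cases $d<n+\theta$, and Lemma \ref{beams} applies by \eqref{inverse}. Let $u,\varepsilon$ be data for $\pi$ with $u(0)=0$. By Lemma \ref{tworays}, the law of $(\bar z,s,t)$ under $\pi$ has a bounded density on $\R^{n+1}$.

We use three small parameters $R<1$, $L<\varepsilon/4$ and $\delta<L$, to be fixed in this order. Constants $C$ are independent of all three, and constants $C_L$ are independent of $\delta$.

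\medskip
\emph{Step 1: Selecting separated rays.} Tile $\R^m$ by cubes of side $K\delta/L\le1$, and shrink each cube about its centre by the factor $1-L$. The resulting cubes $Q$ are at distance at least $K\delta$ from one another. The event that $\bar z$ lies in none of them has $\pi$-measure at most $CL$. Let $\pi^\circ$ be $\pi$ conditioned on the complementary event. For small $L$,
\[
\pi^\circ\le2\pi,\qquad W(\pi^\circ,\pi)\le CL.
\]
Put $c_Q:=\pi^\circ\{\bar z\in Q\}$, and discard the cubes with $c_Q=0$. At most $C_L\delta^{-m}$ cubes remain, and $c_Q\le C_L\delta^m$. Independently for each $Q$, choose a random pair $p_Q\in\supp\pi$ with law $\pi^\circ(\,\cdot\mid\bar z\in Q)$.

For a bounded continuous $\phi$, the sum $\sum_Qc_Q\phi(p_Q)$ has mean $\int\phi\,d\pi^\circ$ and variance at most $C_L\delta^m\|\phi\|_\infty^2$. The $1$-Lipschitz functions on $\overline U$ that vanish at a given point form a compact set in the uniform norm. Apply Chebyshev's inequality to a finite net of this set. It follows that the measure $\hat\pi$ with mass $c_Q$ at each $p_Q$ satisfies
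\begin{equation}\label{sample}
\mathbb P\{W(\hat\pi,\pi^\circ)\le L\}\to1\qquad\text{as }\delta\to0.
\end{equation}

\medskip
\emph{Step 2: Replacing rays by beams.} Take the beam $(v,\lambda)$ of Lemma \ref{beams}. For $p=(x,y)\in\supp\pi$, choose a rigid motion $T_p$, continuous in $p$, with $T_p(\sigma\nn)=x+\sigma e$ for all $\sigma$. Put $v_p:=s+v\circ T_p^{-1}$. Let $(\xi,\omega)$ have law $\lambda$, and let $\tau$ be independent and uniform on $[0,L]$. Define $\pi_p$ as the law of
\[
q=(\tilde x,\tilde y):=\Big(T_p\xi,\ T_p\big(\xi+(t-s+\tau-v(\xi))\,\omega\big)\Big),
\]
and set
\[
\tilde\pi:=\sum_Qc_Q\,\pi_{p_Q}.
\]
By \eqref{beam1}, $v_p(\tilde x)=s+v(\xi)$ and $v_p(\tilde y)=t+\tau$.

Extend each segment $[\tilde x,\tilde y]$ by $\min\{\varepsilon',\varepsilon/4\}$ at both ends. A point of the extended segment has the form $T_p(\xi+\tau'\omega)$ with $|\tau'|\le5$, and $v_p$ takes the value $\sigma=s+v(\xi)+\tau'$ there. Its displacement from $X_p(\sigma)$ is the rotated copy of $(\xi-v(\xi)\nn)+\tau'(\omega-\nn)$. By \eqref{beam2}, the point therefore equals
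\begin{equation}\label{tube}
X_p(\sigma)+h,\qquad\text{with }|h|\le10\delta,\quad|\ip he|\le10\delta^2.
\end{equation}
In particular $\pi_p$ is supported within $CL$ of $p$. So $\supp\tilde\pi\subset V$ for small $L$, and $W(\tilde\pi,\hat\pi)\le CL$.

The variables $\xi,\omega,\tau$ are Lipschitz functions of $q$, with absolute constants. Hence $\pi_p(B_r)/r^{n+1}$ is bounded, and \eqref{beamfrostman} gives
\begin{equation}\label{piece}
\pi_p(B_r)\le C_L\delta^{-m}r^{n+\theta}.
\end{equation}

Give the endpoints of the extended segments belonging to $Q$ the levels prescribed by $v_{p_Q}$. The inequalities of (F4) hold within one beam, because $v_{p_Q}$ is $1$-Lipschitz. They hold between different beams by \eqref{tube} and Lemma \ref{separate}. Thus there is a $1$-Lipschitz $\tilde u$ that agrees with $v_{p_Q}$ on all the extended segments belonging to $Q$, for every $Q$. This shows that $\tilde\pi$ is admissible.

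\medskip
\emph{Step 3: Properties (c) and (d).} Let $A_Q,A_Q'$ be the supports of the two marginals of $\pi_{p_Q}$. Each $A_Q$ is an isometric copy of $\Xi$. So $\bigcup_QA_Q$ has content at most $C_L\delta^{-m}\HH^\alpha_\infty(\Xi)$, and (c) holds for small $\delta$.

By Lemma \ref{separate}, $S_{\tilde u}>0$ on $A_Q\times A'_{Q'}$ whenever $Q\ne Q'$. Every point of $A_Q$ has zero slack with some point of $A_Q'$, so the sets $A_Q$ are pairwise disjoint. By (F1), any optimal plan with the marginals of $\tilde\pi$ gives mass exactly $c_Q$ to $A_Q\times A_Q'$. These products have diameter at most $CL$, so (d) holds for small $L$.

\medskip
\emph{Step 4: Properties (a) and (b).} For $0<d'\le d$,
\[
|q-q'|^{-d'}\le\max\{|q-q'|,R\}^{-d'}+\mathbf 1_{\{|q-q'|<R\}}|q-q'|^{-d}.
\]
The first kernel on the right is $dR^{-d-1}$-Lipschitz in each variable. Therefore
\begin{equation}\label{energy}
I_{d'}(\tilde\pi)\le I_{d'}(\pi)+2dR^{-d-1}W(\pi,\tilde\pi)+J_1+J_2,
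\end{equation}
where
\[
J_1:=\sum_Qc_Q^2\,I_d(\pi_{p_Q}),\qquad
J_2:=\sum_{Q\ne Q'}c_Qc_{Q'}\iint_{|q-q'|<R}\frac{d\pi_{p_Q}(q)\,d\pi_{p_{Q'}}(q')}{|q-q'|^d}.
\]
Integrating the minimum of $1$ and the bound \eqref{piece} against $r^{-d-1}\,dr$ gives $I_d(\pi_p)\le C_L\delta^{-md/(n+\theta)}$. Hence
\[
J_1\le C_L\,\delta^{\,m-md/(n+\theta)}\to0\qquad\text{as }\delta\to0.
\]

To estimate $J_2$, associate to $q\in\supp\pi_p$ the point
\[
\Phi_p(q):=\big(\bar z,\ v_p(\tilde x),\ v_p(\tilde y)\big)=(\bar z,s,t)+(0,v(\xi),\tau)\in\R^{n+1},
\]
where $z,s,t$ are the coordinates of $p$. Let $p=p_Q$ and $p'=p_{Q'}$ with $Q\ne Q'$. We claim that
\begin{equation}\label{Phi}
|\Phi_p(q)-\Phi_{p'}(q')|\le C|q-q'|\qquad\text{for }q\in\supp\pi_p,\ q'\in\supp\pi_{p'}.
\end{equation}
For the last two coordinates this holds because they are values of $\tilde u$. The point of $[\tilde x,\tilde y]$ at which $\tilde u=0$ is a Lipschitz function of $q\in\supp\tilde\pi$, with an absolute constant, and by \eqref{tube} it is within $10\delta$ of $z$. So $|z-z'|\le C|q-q'|+20\delta$. Since $|z-z'|\ge40\delta$, this proves \eqref{Phi}.

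Let $\chi$ be the expectation of the random measure $\sum_Qc_Q\,(\Phi_{p_Q})_\#\pi_{p_Q}$. It is the convolution of the law of $(\bar z,s,t)$ under $\pi^\circ$ with the law of $(0,v(\xi),\tau)$. So $\chi$ has density at most $C$, whatever the beam. By \eqref{Phi} and the independence of the $p_Q$,
\[
\mathbb EJ_2\le C\iint_{|w-w'|<CR}|w-w'|^{-d}\,d\chi(w)\,d\chi(w')\le CR^{n+1-d}.
\]
By Markov's inequality and \eqref{sample}, for all small $\delta$ there is a choice of the $p_Q$ with
\[
J_2\le CR^{n+1-d}\qquad\text{and}\qquad W(\pi,\tilde\pi)\le CL.
\]
Now fix $R$, then $L$, then $\delta$ small enough for Steps 1--3, for (a), and for each of the last three terms in \eqref{energy} to be less than $\eta/3$. This gives (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{beams}]
On a ball of radius $r$, both $\omega$ and $v(\xi)$ vary by at most $2r$. All the estimates of $\lambda(B_r)$ below use only this fact. Constants may depend on $L$.

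\medskip
\emph{Focusing on a point.} Let $v(\xi):=|\xi|$. Let $\omega$ be uniform on the cap $\{|\omega-\nn|\le\delta\}$, and let $\sigma$ be independent of $\omega$, with a bounded density on $[w,2w]$, where $0<w\le L/2$. The law $\lambda$ of $(\sigma\omega,\omega)$ is a beam with $\varepsilon'=w$, and
\begin{equation}\label{point}
\lambda(B_r)\le C\min\{1,r/\delta\}^m\ \sup_{b\in\R}\ \mathbb P\{b\le\sigma\le b+2r\}.
\end{equation}

If $\theta=0$, take $w=\exp(-1/\delta)$ and $\sigma$ uniform. Then \eqref{beamfrostman} follows from \eqref{point}, and $\delta^{-m}\HH^\alpha_\infty(\Xi)\le\delta^{-m}(4w)^\alpha\to0$.

Suppose next that $0<\theta<1$ and $\alpha>\theta+m/(2-\theta)$. Put
\[
w:=\delta^{1-\theta},\qquad\rho:=w\delta=\delta^{2-\theta},\qquad N:=\lceil\rho^{-\theta}\rceil.
\]
Let $\sigma$ be uniform on the union of the $N$ intervals of length $\rho$ with left endpoints $w+jw/N$, $0\le j<N$. For small $\delta$ these are disjoint and lie in $[w,2w]$, since $N\rho\le2w^{2-\theta}<w$. An interval of length $2r$ meets at most $2rN/w+2$ of them. So its probability is at most
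\[
\frac{2r}w+\frac2N\min\Big\{1,\frac{2r}\rho\Big\}\le C\Big(\frac rw+r^\theta\Big).
\]
For $r\le\delta$ we have $r/w\le r^\theta$. For $r\ge\delta$ we have $r/w=(r/\delta)\delta^\theta\le(r/\delta)^mr^\theta$. In both cases \eqref{point} gives \eqref{beamfrostman}.

Since $|\sigma\omega-\sigma\nn|\le2\rho$, the source is covered by $N$ balls of radius $3\rho$. Hence
\[
\delta^{-m}\HH^\alpha_\infty(\Xi)\le C\rho^{\,\alpha-\theta-m/(2-\theta)}\to0.
\]

\medskip
\emph{Focusing on a line.} The remaining case is $0<\theta<1$ and $\alpha>1+m\theta$. Put
\[
\rho:=\delta^{1/\theta},\qquad w:=\rho/\delta=\rho^{1-\theta},\qquad a:=L\delta/8,\qquad v(\xi):=\sqrt{(|\bar\xi|+a)^2+\xi_n^2}.
\]
The function $v$ is $1$-Lipschitz. Let $\varphi\in[\delta/2,\delta]$, $\zeta\in\mathbb S^{m-1}$ and $\sigma\in[w,2w]$ be independent and uniform. Let $\lambda$ be the law of $(\xi,\omega)$, where
\[
\omega:=(\zeta\sin\varphi,\cos\varphi),\qquad\xi:=(a\cot\varphi)\,\nn+\sigma\omega.
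\]
Direct substitution gives
\[
v(\xi+\tau\omega)=\frac a{\sin\varphi}+\sigma+\tau\quad\text{for }\tau\ge-w,\qquad\qquad\xi_n=v(\xi)\cos\varphi.
\]
Also $a/\sin\varphi\le L/2$ and $|\bar\xi|\le2\rho$. So \eqref{beam1} and \eqref{beam2} hold for small $\delta$.

On a ball of radius $r$, the variable $\zeta$ varies by at most $Cr/\delta$, the variable $\varphi$ by at most $Cr$, and $\sigma+a/\sin\varphi$ by at most $2r$. Integrating first in $\sigma$ gives
\[
\lambda(B_r)\le C(r/\delta)^m\,r/w.
\]
This shows that $\lambda(B_r)/r^n$ is bounded, and it gives \eqref{beamfrostman} for $r\le\rho$.

For $r\ge\rho$ we integrate first in $\varphi$. The derivative of $a/\sin\varphi$ is at most $-L/(16\delta)$. So for fixed $\sigma$, the possible values of $\varphi$ have probability at most $Cr$. Since $\delta=\rho^\theta\le r^\theta$,
\[
\lambda(B_r)\le C(r/\delta)^{m-1}r=C\delta^{-m}r^m\,\delta\le C\delta^{-m}r^{m+\theta}.
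\]
Finally, $\Xi$ lies within $2\rho$ of a segment of length $L$ on the axis $\R\nn$. Hence
\[
\delta^{-m}\HH^\alpha_\infty(\Xi)\le C\rho^{\,\alpha-1-m\theta}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{separate}]
Constants in this proof depend only on $\varepsilon$. Write $X_{p'}(\sigma')-X_p(\sigma)=\ell\omega$ with $|\omega|=1$, so that $3\le\ell\le5$. Put $S:=\ell-(\sigma'-\sigma)\in[0,2]$. By admissibility, $u(X_p(\sigma-\varepsilon/2))=\sigma-\varepsilon/2$ and $u(X_{p'}(\sigma'))=\sigma'$. Hence
\[
\sigma'-\sigma+\frac\varepsilon2\le\Big|\ell\omega+\frac\varepsilon2e\Big|
=\sqrt{\Big(\ell+\frac\varepsilon2\Big)^2-\frac{\ell\varepsilon}2|\omega-e|^2}
\le\ell+\frac\varepsilon2-\frac\varepsilon5|\omega-e|^2.
\]
Thus $|\omega-e|\le C\sqrt S$. Extending the other ray forwards gives $|\omega-e'|\le C\sqrt S$ in the same way. The identity
\[
z'-z=S\omega+\sigma'(\omega-e')-\sigma(\omega-e)
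\]
now shows that $K\delta\le|z'-z|\le C\sqrt S$. On the other hand,
\[
|\ell\omega+h'-h|-(\sigma'-\sigma)\ge S+\ip\omega{h'}-\ip\omega h\ge S-C\delta\sqrt S-20\delta^2.
\]
The right side is positive once $K$ is large enough.
\end{proof}

\section{Further Questions}

The supports in Theorem \ref{sharp} are made thin only along a sparse sequence of scales. A hypothesis that controls every scale might give a better bound.

\medskip
\noindent\textbf{Question 1:} What is the best bound for $\dim\supp\pi$ if $\supp\mu$ has upper Minkowski dimension at most $\alpha$, or is Ahlfors $\alpha$-regular?

\medskip
By Theorem \ref{smooth}, a boundary of finite $\HH^{n-1}$ measure can carry as large a part of the support as any set of dimension $n-1$. We do not know whether this can happen for the boundary of a Lipschitz domain.

\medskip
\noindent\textbf{Question 2:} If $A$ is a Lipschitz hypersurface and $u$ is $1$-Lipschitz, must $\Gamma(u)\cap(A\times\R^n)$ have dimension at most $n$?

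\end{document}
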